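\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\all}{\mathsf{A}}
\newcommand{\kk}{\mathsf{K}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\base}{\mathsf{Base}}
\newcommand{\stat}{\mathsf{Stat}}
\newcommand{\first}{\mathsf{First}}
\newcommand{\name}{\mathsf{name}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\rs}{{\restriction}}
\newcommand{\zfc}{\mathrm{ZFC}}

\begin{document}

\title{Incompleteness and Independence for Temporal STIT Logics
on Full Clocked Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
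\titlerunning{Temporal STIT Logics on Full Clocked Frames}
\institute{}
\maketitle

\begin{abstract}
This paper studies temporal Kripke STIT frames in which all time-lines share
one linear order, the \emph{clock}, and every chain of moments lies on a
time-line. Van Berkel and Lyon's proof that the atemporal logic $\ldm$ is
strongly complete uses such a frame, with clock $\mathbb{N}$. We show that their
theorem has no temporal counterpart on these frames, even when arbitrary clocks
are allowed. For each $k\geq 1$, some satisfiable $\tstit$ formula requires a
clock of size at least $\aleph_k$. Truth in second-order arithmetic reduces to
satisfiability of recursive sets of $\tstit$ formulae, so no recursively
presented calculus is strongly sound and complete, even with $\omega$-rules.
Last, once the operator `since' is added, there is a single formula whose
validity is independent of $\zfc$, provided that $\zfc$ is consistent.

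\keywords{STIT logic \and Branching time \and Synchronized histories \and
Stationary sets \and Independence}
\end{abstract}

\section{Introduction}

STIT logics describe what agents bring about by their choices in an
indeterministic world \cite{BPX}. In \cite{BL,BLapp}, van Berkel and Lyon prove
that every consistent set of the atemporal logic $\ldm$ is satisfiable on one of
Lorini's temporal Kripke STIT frames \cite{Lor}. The frame they build has two
properties that their theorem does not ask for. First, it is \emph{clocked}: a
world is a time-line paired with a natural number, and only worlds with the same
number are alternatives to each other. Second, it is \emph{full}: every chain of
moments lies on a time-line. Both properties also hold in the branching-time
structures with instants of \cite{BPX}. It is therefore natural to ask whether
the completeness theorem extends to the temporal language on full clocked
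frames, if $\mathbb{N}$ may be replaced by any linear order.

Earlier work gives positive results for each property alone. On the one hand,
clocked frames are the STIT version of Thomason's $T\times W$ frames \cite{Tho}.
They form a first-order class, so their logic is compact and recursively
enumerable, and countable clocks suffice. Axiomatizations of $T\times W$
validity, with an operator for simultaneity, are given in \cite{DZ98,Kut}. On
the other hand, Gurevich and Shelah \cite{GS} proved that Ockhamist logic on full
trees without a clock is decidable (for valuations on moments). Trees with
synchronized histories were studied by Di Maio and Zanardo \cite{DZ94}.

We show that the two properties together behave very differently. On full
clocked frames:
\begin{enumerate}
\item for each $k\geq 1$, there is a $\tstit$ formula for which the least size
of a satisfying clock is $\aleph_k$ (theorem \ref{thm:size});
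\item truth in second-order arithmetic reduces to satisfiability of recursive
sets of $\tstit$ formulae (theorem \ref{thm:arith});
\item with Kamp's `since' \cite{Kam} added, one formula is satisfiable iff some
regular cardinal has an unsplittable subset (theorem \ref{thm:since}), and this
is independent of $\zfc$, if $\zfc$ is consistent (theorem \ref{thm:ind}).
\end{enumerate}
The formulae contain no agency operators, and no operator compares time-lines
after they have divided. Atoms are evaluated at worlds, as in \cite{BL,Lor}. We
assume no large cardinals, and we do not assume that clocks are well-ordered or
Dedekind complete. To our knowledge, these results are new.

Stationary sets are a known source of independence in the monadic theory of
ordinals \cite{She,GMS,LiS} and in modal logics interpreted on ordinals
\cite{Bla}. In those settings the ordinals, and quantification over their
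subsets, belong to the semantics. Here both must be recovered. We store sets in
the order type of the clock, which all time-lines share, and we use fullness to
test them. We name instants by Gabbay's device \cite{Gab}.

In section \ref{sec:frames} we define the frames and the models used in all our
constructions. Section \ref{sec:stat} shows that $\tstit$ expresses
stationarity. Sections \ref{sec:strong} and \ref{sec:since} treat strong
completeness and independence, respectively.

\section{Full Clocked Frames for $\tstit$}\label{sec:frames}

We first fix the semantics, and then introduce formulae that read the clock.
Let $Ag$ be a finite non-empty set of agents. The language
$\mathcal{L}_{\tstit}$ has the Boolean connectives and the boxes $\Box$, $[i]$
for $i\in Ag$, $[Ag]$, $\g$ and $\h$. The duals of $\Box,\g,\h$ are
$\Diamond,\f,\p$. Each box is interpreted by its own relation in the usual way.

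\begin{definition}[$\tstit$ Frames \cite{Lor,BL}]
A \emph{$\tstit$ frame} is a non-empty set of worlds with equivalence relations
$\R_\Box$, $\R_i$, $\R_{Ag}$, a serial and transitive relation $\R_\g$, and its
converse $\R_\h$, such that:
\textbf{(C1)} $\R_i\subseteq\R_\Box$;
\textbf{(C2)} if one $\R_i$-class is chosen for each $i\in Ag$ inside a single
$\R_\Box$-class, then the chosen classes intersect;
\textbf{(C3)} $\R_{Ag}=\bigcap_i\R_i$;
\textbf{(C4)}, \textbf{(C5)} $\R_\g$ branches neither forwards nor backwards;
\textbf{(C6)} $\R_\g\circ\R_\Box\subseteq\R_{Ag}\circ\R_\g$;
\textbf{(C7)} $\R_\g\cap\R_\Box=\emptyset$.
The $\R_\Box$-classes are called \emph{moments}.
\end{definition}

\begin{definition}[Clocked and Full Frames]
A $\tstit$ frame is \emph{clocked} iff its set of worlds is $W\times T$, for a
set $W$ of \emph{time-lines} and a linear order $T$ of \emph{instants} (the
\emph{clock}), and, writing $w^t$ for $(w,t)$:
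\begin{itemize}
\item $\R_\g w^su^t$ iff $w=u$ and $s<t$;
\item $\R_\Box w^su^t$ only if $s=t$.
\end{itemize}
We write $w\sim_t u$ for $\R_\Box w^tu^t$. A clocked frame is \emph{full} iff
for every non-empty $I\subseteq T$ and every family $(w_t)_{t\in I}$ with
$w_s\sim_s w_t$ for all $s<t$ in $I$, there is a $w\in W$ with $w\sim_t w_t$ for
all $t\in I$.
\end{definition}

A clock has no last instant. By (C1), (C3) and (C6), $w\sim_t u$ and $s<t$ imply
$w\sim_s u$. The frame of \cite{BLapp} is clocked with $T=\mathbb{N}$. It is full
because $\sim_j$ is the same relation for all $j>0$. From now on,
\emph{satisfiable} and \emph{valid} refer to full clocked frames.

\begin{definition}[Based Models]
Fix distinct atoms $p_1,p_2,r,z$, and put
\begin{gather*}
c:=\Box p_1,\qquad y:=\Box p_2,\qquad
\all\phi:=\Box(\phi\land\g\phi),\qquad
\name:=r\land\g\neg r\land\h\neg r,\\
\base:=\h\bot\ \land\ \all\Diamond\name\ \land
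\bigwedge_{c'\in\{c,\neg c\}}\ \bigwedge_{y'\in\{y,\neg y\}}
\all\Diamond\g(c'\land y').
\end{gather*}
A model on a full clocked frame is \emph{based} iff its clock has a first
instant $t_0$, all worlds at $t_0$ form one moment, and $\base$ is true there.
\end{definition}

Suppose that $\base$ is true at $w^t$. Then $t$ is the first instant.
Discarding the time-lines $u\not\sim_t w$ preserves truth and fullness, and
leaves a based model. So we may always assume that a model of $\base$ is based,
and we evaluate the formulae that describe it at $t_0$. In particular,
$\all\phi$ says that $\phi$ is true at every world.

In a given model, a formula is \emph{settled} iff its truth value is constant on
each moment. If $\phi$ is settled and $w\sim_t u$, then $\phi$ has the same
values on $w$ and $u$ at all instants up to and including $t$. A \emph{clock
formula} is one whose value depends only on the instant. For a clock formula
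$a$, we write $\|a\|$ for the set of instants where it is true. An instant $t$
is a \emph{limit} of $D\subseteq T$ iff $t\neq t_0$ and every interval $(s,t)$
with $s<t$ meets $D$. If $t$ is a limit of $T$, then $\cf(t)$ denotes the
cofinality of $\{s\mid s<t\}$.

\begin{definition}[Labels and Oscillation]
Let $\dn\chi:=\Diamond(\name\land\chi)$. For $j\geq1$, put
\begin{align*}
\mathsf{pre}&:=\dn\p(\f r\land\neg\f\f r), &
\mathsf{suc}_j&:=\dn\f(\p^j r\land\neg\p^{j+1}r),\\
\ell_j&:=\neg\mathsf{pre}\land\mathsf{suc}_j\land\neg\mathsf{suc}_{j+1}, &
\rec(\phi)&:=\p\top\land\dn\h\f(\phi\land\f r),\\
\osc&:=\rec(c)\land\rec(\neg c).
\end{align*}
We call the formulae $\ell_j$ \emph{labels}.
\end{definition}

\begin{lemma}\label{lem:read}
In a based model: (i) $\ell_j$ is a clock formula, true at $t$ iff $t$ has no
immediate predecessor and has a $j$-th but no $(j+1)$-th successor. (ii) If
$\phi$ is settled, then $\rec(\phi)$ is settled, and is true at $w^t$ iff $t$ is
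a limit of the set of instants at which $\phi$ is true on $w$.
\end{lemma}

\begin{proof}
Each moment contains a world $u^t$ satisfying $\name$, and on any such $u$ the
atom $r$ is true exactly at $t$. \textbf{(i)} On $u$, the formula
$\f r\land\neg\f\f r$ is true at $s<t$ iff $(s,t)$ is empty, and $\p^jr$ is true
at $s>t$ iff $[t,s)$ has at least $j$ elements. \textbf{(ii)} The formula
$\h\f(\phi\land\f r)$ is true at $u^t$ iff $\phi$ is true on $u$ somewhere in
each interval $(s,t)$. Below $t$, the values of $\phi$ on $u$ and $w$ agree.
\qed
\end{proof}

\begin{definition}[Standard Models]
Let $\kappa$ be a limit ordinal and let $j:\kappa\to\{1,2,\dots\}$. The
\emph{standard model} for $(\kappa,j)$ is defined as follows:
\begin{itemize}
\item $T$ is the ordered sum, over $\beta<\kappa$, of blocks that consist of
$j(\beta)+1$ points followed by a copy of $\mathbb{Q}$. The first point of block
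$\beta$ is $t_\beta$.
\item $W$ is the set of all maps
$w:T\to\{0,1\}^2\times\mathcal{P}(T)\times\mathcal{P}(T)$ that take one fixed
value at $t_0$.
\item $w\sim_t u$ iff $w(s)=u(s)$ for all $s\leq t$, and
$\R_i=\R_{Ag}=\R_\Box$.
\item The first two coordinates of $w(t)$ are the truth values of $p_1,p_2$ at
$w^t$.
\item If the last two coordinates of $w$ are eventually constant, with value
$(X,Z)$, then on $w$ the atom $r$ is true exactly on $X$, and $z$ exactly on
$Z$. Otherwise both are false on $w$.
\end{itemize}
Further atoms may be interpreted freely.
\end{definition}

\begin{lemma}\label{lem:standard}
(i) A standard model is based, $|T|=|\kappa|$, and each moment lies on a
time-line with any prescribed values of $r$ and $z$. (ii)
$\|\ell_k\|=\{t_\beta\mid j(\beta)=k\}$, and $t_\beta=\sup_{\gamma<\beta}t_\gamma$
for limit $\beta$. (iii) For $w\in W$, let $C_w$ be the set of $\beta$ such that
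$\osc$ is true at $w^{t_\beta}$. Suppose that $\alpha\leq\kappa$ has uncountable
cofinality, and that both $c$ and $\neg c$ occur on $w$ cofinally often in the
first $\alpha$ blocks. Then $C_w\cap\alpha$ is club (closed and unbounded) in
$\alpha$.
\end{lemma}

\begin{proof}
\textbf{(i)} Conditions (C1)--(C3) hold because $\R_i=\R_{Ag}=\R_\Box$.
Conditions (C4), (C5) and (C7) hold because $T$ is a strict linear order, and
(C6) because $\sim_t$ refines $\sim_s$ for $s<t$. The frame is full, since
compatible partial maps have a common total extension. A time-line may be
redefined at will after any instant, which gives $\base$ and the last claim.
\textbf{(ii)} Follows from lemma \ref{lem:read} and the shape of the blocks.
\textbf{(iii)} The set $C_w$ is closed by lemma \ref{lem:read}. Given
$\beta_0<\alpha$, choose $\beta_0<\beta_1<\dots<\alpha$ so that both $c$ and
$\neg c$ occur in each interval $(t_{\beta_n},t_{\beta_{n+1}})$. Then
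$\sup_n\beta_n\in C_w\cap\alpha$. \qed
\end{proof}

The moments of a standard model form a rooted tree whose maximal chains
correspond bijectively to the time-lines. Conversely, every branching-time
structure with instants \cite{BPX} and without last moments yields a full
clocked frame. Hence all our theorems hold for these structures as well.

\section{Stationarity in $\tstit$}\label{sec:stat}

We now use fullness to build time-lines on which $c$ and $y$ take prescribed
values along a transfinite sequence. At a limit stage, fullness supplies some
continuation, but we have no control over it, and the clock may have a gap at
that place. The following formula, which asks for first occurrences, lets us
regain control in time:
\[
\first(q):=\Box\bigl(\f q\to\f(q\land\h\neg q)\bigr).
\]

Let $\delta$ be a limit ordinal, let $(d_\xi)_{\xi<\delta}$ be a strictly
increasing sequence of instants, and let $Y:\delta\to\{0,1\}$. For
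$\gamma\leq\delta$, a time-line \emph{obeys below $\gamma$} iff for each
$\xi<\gamma$, throughout $(d_\xi,d_{\xi+1}]$, $c$ is true on it iff $\xi$ is
even, and $y$ is true on it iff $Y(\xi)=1$.

\begin{lemma}[Steering Lemma]\label{lem:steer}
Suppose that a based model satisfies $\first(q)$, where $q$ is settled and
implies $\osc$. For any $(d_\xi)_{\xi<\delta}$ and $Y$ as above, one of the
following holds:
\begin{itemize}
\item[(a)] some time-line obeys below $\delta$, and $q$ is false on it at every
instant that lies below some $d_\xi$;
\item[(b)] for some limit $\gamma<\delta$, the supremum $t$ of
$\{d_\xi\mid\xi<\gamma\}$ exists in $T$, and $q$ is true at $w^t$ for some $w$
that obeys below $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that (b) fails. Call $w$ \emph{clean at $t$} iff $q$ is false on $w$ at
all instants $s\leq t$. Every time-line is clean at $t_0$, since $\osc$ implies
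$\p\top$. We use the following observation.

\smallskip\noindent
$(*)$ \emph{If $w$ is clean at $t$, then there is a $u\sim_t w$ on which $c$ and
$y$ take any prescribed constant values after $t$, and on which $q$ is never
true.}
\smallskip

Indeed, $\base$ supplies $u$ with these constant values. It is clean at $t$
because $q$ is settled, and $\osc$ is false on it after $t$ because $c$ is
constant there.

We construct time-lines $w_\xi$, for $\xi<\delta$, such that $w_\xi$ obeys below
$\xi$, is clean at $d_\xi$, and satisfies $w_\xi\sim_{d_\eta}w_\eta$ for all
$\eta<\xi$. We obtain $w_0$ by applying $(*)$ at $t_0$. We obtain $w_{\xi+1}$ by
applying $(*)$ to $w_\xi$ at $d_\xi$, with the values required on
$(d_\xi,d_{\xi+1}]$.

Let $\gamma\leq\delta$ be a limit. By fullness, there is a $u$ with
$u\sim_{d_\xi}w_\xi$ for all $\xi<\gamma$. It obeys below $\gamma$, and is clean
at each $d_\xi$ with $\xi<\gamma$. There are three cases. \textbf{(i)} If
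$\gamma=\delta$, then $u$ witnesses (a). \textbf{(ii)} If $\gamma<\delta$ and
$u$ is clean at $d_\gamma$, put $w_\gamma=u$. \textbf{(iii)} Otherwise,
$\first(q)$ gives a first instant $t$ at which $q$ is true on $u$. This $t$ is
an upper bound of $\{d_\xi\mid\xi<\gamma\}$. Since (b) fails, there is an upper
bound $t'<t$. As $u$ is clean at $t'$, we obtain $w_\gamma$ by applying $(*)$ to
$u$ at $t'$. \qed
\end{proof}

\begin{definition}[Reflection and Stationarity]
A set $S$ of ordinals \emph{reflects at} $\alpha$ iff $\cf(\alpha)>\omega$ and
$S$ meets every club in $\alpha$. A set $X\subseteq T$ is \emph{stationary
below} $t$ iff $t$ is a limit of $T$, and every $D\subseteq T$ that has $t$ as a
limit also has a limit $t'<t$ with $t'\in X$. We put
\[
\stat(a,b):=\all(b\to\rec(\top))\ \land\
\all\bigl(b\land\osc\to\p(a\land\osc)\bigr)\ \land\ \first(a\land\osc).
\]
\end{definition}

\begin{lemma}[Stationarity Lemma]\label{lem:stat}
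Suppose that a based model satisfies $\stat(a,b)$, where $a,b$ are clock
formulae, and let $t\in\|b\|$. (i) The set $\|a\|$ is stationary below $t$. (ii)
For each $s<t$, there is a $t'\in(s,t)\cap\|a\|$ which is a limit of $T$ with
$\cf(t')<\cf(t)$.
\end{lemma}

\begin{proof}
\textbf{(i)} By the first conjunct, $t$ is a limit of $T$. Let $D$ have $t$ as a
limit. Choose a strictly increasing sequence in $D$, cofinal below $t$, and
apply lemma \ref{lem:steer} with $q=a\land\osc$ and any $Y$. In case (a), $\osc$
is true at $t$ on the resulting time-line, whereas $q$ is false at all earlier
instants. This contradicts the second conjunct. So (b) holds, and gives a limit
of $D$ in $\|a\|$ below $t$. \textbf{(ii)} Apply (i) to a set
$D\subseteq(s,t)$ of order type $\cf(t)$ that is cofinal below $t$. Every limit
$t'<t$ of $D$ lies above $s$ and is the supremum of a proper initial segment of
$D$. Hence $\cf(t')<\cf(t)$. \qed
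\end{proof}

\begin{lemma}\label{lem:statconv}
In a standard model, let $a,b$ be clock formulae with
$\|a\|=\{t_\beta\mid\beta\in A\}$ and $\|b\|=\{t_\beta\mid\beta\in B\}$. If $A$
reflects at every member of $B$, then $\stat(a,b)$ is true.
\end{lemma}

\begin{proof}
The first conjunct holds because $B$ consists of limit ordinals. If
$\alpha\in B$ and $\osc$ is true at $w^{t_\alpha}$, then $C_w\cap\alpha$ is club
in $\alpha$ by lemma \ref{lem:standard}, and so meets $A$. This gives the
second conjunct. The third holds because $\|a\|$ is well-ordered and $\osc$ is
false at $t_0$. \qed
\end{proof}

\begin{theorem}[Size of Clocks]\label{thm:size}
For each $k\geq1$, the $\tstit$ formula
\[
\phi_k:=\base\land\f\ell_{k+1}\land\bigwedge_{1\leq i\leq k}\stat(\ell_i,\ell_{i+1})
\]
is satisfiable on a full clocked frame whose clock has size $\aleph_k$. The
clock of any full clocked frame satisfying $\phi_k$ contains an increasing
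$\omega_k$-sequence.
\end{theorem}

\begin{proof}
Let $\kappa=\omega_k+\omega$. Put $j(\beta)=i+1$ if $\beta$ is a limit of
cofinality $\omega_i$, and $j(\beta)=k+2$ otherwise. The ordinals of cofinality
$\omega_{i-1}$ reflect at each ordinal of cofinality $\omega_i$. By lemma
\ref{lem:statconv}, the standard model satisfies $\phi_k$. Conversely, in any
based model of $\phi_k$, lemma \ref{lem:stat}(ii) shows by induction on
$i=1,\dots,k$ that $\cf(t)\geq\omega_i$ for all $t\in\|\ell_{i+1}\|$. The set
$\|\ell_{k+1}\|$ is non-empty, so the claim follows. \qed
\end{proof}

In particular, $\neg\phi_1$ is valid for the clocks $\mathbb{N}$, $\mathbb{Q}$
and $\mathbb{R}$, but is not valid in general. No bound on the size of clocks
below $\aleph_\omega$ preserves the logic.

\section{Failure of Strong Completeness for $\tstit$}\label{sec:strong}

We use lemma \ref{lem:stat} to force a definable $\omega$-sequence to be cofinal
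in the clock. The operator $\g\f$ then expresses `for infinitely many $n$',
while fullness supplies quantification over all reals.

\begin{theorem}[Interpretation of Second-Order Arithmetic]\label{thm:arith}
From a sentence $\Phi$ of second-order arithmetic one can compute an index of a
recursive set $\Gamma_\Phi\subseteq\mathcal{L}_{\tstit}$ such that, provably in
$\zfc$, $\Gamma_\Phi$ is satisfiable on a full clocked frame iff $\Phi$ is true.
\end{theorem}

\begin{proof}
Every $\Sigma^1_1$ relation on $2^{\mathbb{N}}$ is a projection of a $\Pi^0_2$
relation, and every $\Pi^0_2$ relation says that a recursive property holds of
infinitely many initial segments. So $\Phi$ can be put effectively in the form
\[
\forall x_1\exists x_1'\cdots\forall x_m\exists x_m'\
\bigl(R(x_1\rs n,x_1'\rs n,\dots,x_m\rs n,x_m'\rs n)
\text{ for infinitely many }n\bigr),
\]
where the variables range over $2^{\mathbb{N}}$ and $R$ is recursive.

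Choose computably pairwise distinct labels $a_{i,n}$ and $b_k$, all different
from $\ell_1$, for $1\leq i\leq m+1$ and $n,k\in\mathbb{N}$. Write $a_n$ for
$a_{m+1,n}$. Take fresh atoms $v_0,v_1,\dots$ and $o$. For $1\leq i\leq m$, we
read the formulae
\[
\f(a_{i,l+1}\land y)\qquad\text{and}\qquad\f(a_{i+1,0}\land\Box v_l)
\]
as the bits $x_i(l)$ and $x_i'(l)$. Let $\rho_n$ be a Boolean combination of
these formulae, for $l<n$, which says that $R$ holds of the first $n$ bits. The
set $\Gamma_\Phi$ consists of:
\begin{itemize}
\item[\textbf{(A1)}] $\base$; all formulae $\f a_{i,n}$ and
$\all(a_{i,n}\to\g\neg a_{i,n})$; and $\all(a_{i,n}\to\f a_{i',n'})$ whenever
$(i,n)$ precedes $(i',n')$ lexicographically;
\item[\textbf{(A2)}] $\g\f b_0$, and $\stat(b_{k+1},\,b_k\land\p a_k)$ for all
$k$;
\item[\textbf{(A3)}] $\Box\g\f o$, and
$\Box\bigl(\f(o\land\p a_n\land\neg\p a_{n+1})\to\rho_n\bigr)$ for all $n$.
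\end{itemize}
Under (A1), each $a_{i,n}$ is true at a unique instant $s_{i,n}$, and these
instants are ordered lexicographically. Write $s_n$ for $s_{m+1,n}$. Each
time-line $w$ then determines reals $x_i^w$ and $x_i'^w$. For $h\leq i$, the
reals $x_h^w$ and $x_h'^w$ depend only on the moment of $w$ at $s_{i+1,0}$.

\smallskip\noindent
\textbf{(i)} Suppose that a based model satisfies $\Gamma_\Phi$. We first show
that $(s_n)_n$ is cofinal in $T$. If not, let $s$ lie above all $s_n$, and
consider the pairs $(k,t)$ with $t>s$ and $t\in\|b_k\|$. There is such a pair,
by $\g\f b_0$. For each such pair, $b_k\land\p a_k$ is true at $t$, so $t$ is a
limit of $T$. Choose a pair with $\cf(t)$ least. Lemma \ref{lem:stat}(ii) gives
a pair $(k+1,t')$ with $\cf(t')<\cf(t)$, which is a contradiction.

It follows that, on each time-line, $o$ occurs in infinitely many of the
intervals $(s_n,s_{n+1}]$. By (A3), the reals of each time-line satisfy $R$ for
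infinitely many $n$.

Next, given $w$, $i\leq m$ and $x\in2^{\mathbb{N}}$, there is a
$u\sim_{s_{i,0}}w$ with $x_i^u=x$. To see this, let $u_0=w$, and use $\base$ to
choose $u_{l+1}\sim_{s_{i,l}}u_l$ on which $y$ has the constant value $x(l)$
after $s_{i,l}$. By fullness, there is a $u$ with $u\sim_{s_{i,l}}u_l$ for all
$l$, and this $u$ is as required.

We can now verify $\Phi$. Start with any time-line $w_0$. Given $x_i$, choose
$w_i\sim_{s_{i,0}}w_{i-1}$ with $x_i^{w_i}=x_i$, and answer with
$x_i':=x_i'^{w_i}$. The time-line $w_m$ carries all the reals chosen, so they
satisfy $R$ for infinitely many $n$.

\smallskip\noindent
\textbf{(ii)} Suppose that $\Phi$ is true, with Skolem functions
$f_i(x_1,\dots,x_i)$. Take the standard model with $\kappa=\omega_\omega$ and
the following labels:
\begin{itemize}
\item $a_{i,n}$ at $\omega\cdot i+n+1$ for $i\leq m$, and $a_n$ at
$\omega_{n+1}+1$;
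\item $b_{n+2-h}$ at each limit $\beta\in(\omega_{n+1},\omega_{n+2}]$ of
cofinality $\omega_h$;
\item $\ell_1$ at all other ordinals.
\end{itemize}
Then (A1) holds. The label $b_0$ occurs at each $\omega_{n+2}$, so $\g\f b_0$
holds. Suppose that $b_k\land\p a_k$ is true at $t_\beta$, with
$\beta\in(\omega_{n+1},\omega_{n+2}]$. Then $k\leq n$, so $\beta$ has cofinality
$\omega_h$ with $h=n+2-k\geq2$. The ordinals of cofinality $\omega_{h-1}$
between $\omega_{n+1}$ and $\beta$ carry $b_{k+1}$, and they reflect at $\beta$.
Thus (A2) holds by lemma \ref{lem:statconv}.

Let $v_l$ be true on $w$ at $s_{i+1,0}$ iff $f_i(x_1^w,\dots,x_i^w)(l)=1$. This
depends only on the moment, so $x_i'^w=f_i(x_1^w,\dots,x_i^w)$. Hence each
time-line satisfies infinitely many $\rho_n$ at $t_0$. Let $o$ be true on $w$
exactly in those intervals $(s_n,s_{n+1}]$ for which $w^{t_0}$ satisfies
$\rho_n$. As $(s_n)_n$ is cofinal, (A3) holds. \qed
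\end{proof}

\begin{corollary}
(i) No calculus for $\mathcal{L}_{\tstit}$ whose derivability relation, from
recursive sets of premises, is definable in second-order arithmetic is strongly
sound and complete for full clocked frames. (ii) If $\zfc$ is consistent, then
there is a recursive set of $\tstit$ formulae whose satisfiability on these
frames is independent of $\zfc$.
\end{corollary}

\begin{proof}
\textbf{(i)} In such a calculus, $\Phi$ would be true iff
$\Gamma_\Phi\nvdash\bot$, contrary to Tarski's theorem on the undefinability of
truth. \textbf{(ii)} Let $\Phi$ say that every real is constructible. \qed
\end{proof}

Part (i) covers every calculus given by a recursive family of rule instances
with at most countably many premises, since derivability in such a calculus is
$\Pi^1_1$.

\section{Independence for $\tstit$ with Since}\label{sec:since}

In this section a single formula takes the place of an infinite set. We add the
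operator $\since$, where $\phi\since\psi$ is true at $w^t$ iff there is an
$s<t$ such that $\psi$ is true at $w^s$ and $\phi$ is true on $w$ throughout
$(s,t)$. We first match a formula with a combinatorial principle, and then show
that the principle is independent.

\subsection{A Formula for Unsplittable Sets}

\begin{definition}[Unsplittable Sets]
Let $\kappa$ be regular and uncountable. A set $S\subseteq\kappa$ is
\emph{unsplittable} iff for every $Y:\kappa\to\{0,1\}$ and every club
$C\subseteq\kappa$, there is an $\alpha\in C$ such that $S$ reflects at $\alpha$
and $Y$ is constant on $S\cap D$ for some club $D\subseteq\alpha$. We write
$(\mathrm{U})$ for the statement that some regular uncountable cardinal has an
unsplittable subset.
\end{definition}

Related splitting properties are studied in \cite[Sect.~4]{She} and \cite{LR}.

\begin{definition}[The Formula $\nu$]
Let $\sigma:=\ell_2\lor\ell_4$ and $\varepsilon:=\ell_3\lor\ell_4$, and put
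\begin{align*}
\kk z&:=\p\top\land\neg(\neg z\since\top),\qquad\qquad
\hit:=\bot\since(\sigma\land\kk z),\\
q&:=\varepsilon\land\osc\land
\Diamond\bigl(\kk z\land(\h(\hit\to y)\lor\h(\hit\to\neg y))\bigr),\\
\nu&:=\base\land\stat(\sigma,\varepsilon)\land\first(q)\land
\Box(\g\f c\land\g\f\neg c\to\f q).
\end{align*}
\end{definition}

The formula $\kk z$ is true at $w^t$ iff $t$ is a limit of the $z$-instants of
$w$. The formula $\hit$ is true iff there is an immediately preceding instant
and it satisfies $\sigma\land\kk z$. In a based model, $q$ is settled and
implies $\osc$.

\begin{theorem}\label{thm:since}
The formula $\nu$ is satisfiable on a full clocked frame iff $(\mathrm{U})$
holds.
\end{theorem}

\begin{proof}
\textbf{(i)} Let $S\subseteq\kappa$ be unsplittable, and let $E$ be the set of
$\alpha<\kappa$ at which $S$ reflects. Let $j(\beta)$ be $2$ on $S\setminus E$,
$3$ on $E\setminus S$, $4$ on $S\cap E$, and $1$ elsewhere. In the standard
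model, $\sigma$ and $\varepsilon$ mark $S$ and $E$, so
$\stat(\sigma,\varepsilon)$ holds by lemma \ref{lem:statconv}. The formula
$\first(q)$ holds because $\|\varepsilon\|$ is well-ordered and $q$ is false at
$t_0$.

Let $w$ satisfy $\g\f c\land\g\f\neg c$, so that $C_w$ is club in $\kappa$. Let
$Y(\beta)$ be the value of $y$ on $w$ at the immediate successor of $t_\beta$.
There are $\alpha\in C_w\cap E$ and a club $D\subseteq\alpha$ such that $Y$ is
constant on $S\cap D$. Choose $u\sim_{t_\alpha}w$ on which $z$ is true exactly
at the $t_\beta$ with $\beta\in D$. Then $\kk z$ is true at $u^{t_\alpha}$.
Since $D$ is closed, $\hit$ is true on $u$ before $t_\alpha$ only at immediate
successors of instants $t_\beta$ with $\beta\in S\cap D$. There $y$ has the same
value on $u$ as on $w$, and that value is constant. Hence $q$ is true at
$w^{t_\alpha}$, and the model satisfies $\nu$.

\smallskip\noindent
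\textbf{(ii)} Suppose that a based model satisfies $\nu$, and let $\kappa$ be
the cofinality of $T$. Choose a strictly increasing cofinal sequence
$(d_\xi)_{\xi<\kappa}$. Call a limit $\xi<\kappa$ \emph{exact} iff
$\sup_{\eta<\xi}d_\eta$ exists in $T$. Replacing terms where necessary, we may
assume that $d_\xi$ is this supremum for each exact $\xi$. We show that
\[
S:=\{\xi<\kappa\mid\xi\text{ is exact and }d_\xi\in\|\sigma\|\}
\]
is unsplittable.

Let $Y:\kappa\to\{0,1\}$, and let $C\subseteq\kappa$ be closed and unbounded.
Apply lemma \ref{lem:steer} to $q$, the subsequence $(d_\xi)_{\xi\in C}$, and
the bits $(Y(\xi))_{\xi\in C}$. Case (a) would give a time-line that satisfies
$\g\f c\land\g\f\neg c$ and on which $q$ is never true, contrary to $\nu$. So
(b) holds. That is, there are an exact limit point $\alpha<\kappa$ of $C$ and a
time-line $w$ such that $q$ is true at $w^{d_\alpha}$, and
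\begin{equation}\label{eq:bits}
y\text{ has the value }Y(\xi)\text{ on }w\text{ throughout }(d_\xi,d_{\xi+1}],
\text{ for all }\xi\in C\cap\alpha.
\end{equation}
In particular, $\alpha\in C$ and $\kappa$ is uncountable.

We check that $S$ reflects at $\alpha$. Since $d_\alpha\in\|\varepsilon\|$,
lemma \ref{lem:stat} shows that $\|\sigma\|$ is stationary below $d_\alpha$. Let
$D$ be closed and unbounded in $\alpha$. Then $\{d_\xi\mid\xi\in D\}$ has
$d_\alpha$ as a limit, so it has a limit $t<d_\alpha$ in $\|\sigma\|$. The
ordinal $\xi=\sup\{\eta\in D\mid d_\eta<t\}$ is an exact limit point of $D$
below $\alpha$, and $d_\xi=t$. So every such $D$ has a limit point in
$S\cap\alpha$. This excludes $\cf(\alpha)=\omega$, and shows that $S$ reflects
at $\alpha$.

Last, since $q$ is true at $w^{d_\alpha}$, there are $u\sim_{d_\alpha}w$ and
$e\in\{0,1\}$ such that $\kk z$ is true at $u^{d_\alpha}$, and $y$ has the value
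$e$ wherever $\hit$ is true on $u$ before $d_\alpha$. For $\eta<\alpha$, let
$f(\eta)<\alpha$ be least such that $z$ is true on $u$ somewhere in
$(d_\eta,d_{f(\eta)})$. The map $f$ is monotone and $\cf(\alpha)>\omega$. Hence
the limit ordinals in $C\cap\alpha$ that are closed under $f$ form a club $D$ in
$\alpha$. Let $\xi\in S\cap D$. As $\xi$ is exact, $\sigma\land\kk z$ is true at
$u^{d_\xi}$. The instant $d_\xi$ carries a label, so it has an immediate
successor, which lies in $(d_\xi,d_{\xi+1}]$. There $\hit$ is true on $u$, so
$y$ has the value $e$ on $u$, and hence on $w$. By (\ref{eq:bits}), $Y(\xi)=e$.
Thus $Y$ is constant on $S\cap D$. \qed
\end{proof}

\subsection{Independence of $(\mathrm{U})$}

We make use of two published results; for background on forcing and on $L$, see
\cite{Jec}. The first concerns the \emph{stationary set splitting game} of
Larson and Shelah. In each round $\xi<\omega_1$, the player \emph{unsplit}
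accepts or rejects $\xi$. If $\xi$ is accepted, the player \emph{split} puts it
into one of two sets $A$ and $B$. \emph{Split} wins iff the accepted ordinals
form a non-stationary set, or both $A$ and $B$ are stationary.

\begin{lemma}[{\cite[Theorems 1.8 and 1.9]{LS}}]\label{lem:LS}
Assume $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_1}=\aleph_2$. In some forcing
extension, \emph{unsplit} has a winning strategy, and so \emph{split} has none.
\end{lemma}

\begin{lemma}[Jensen's Global Square \cite{Jen,Dev}]\label{lem:square}
Assume $V=L$. One can assign to each singular limit ordinal $\beta$ a club
$\Delta_\beta\subseteq\beta$ of order type less than $\beta$, such that every
limit point $\beta'<\beta$ of $\Delta_\beta$ is singular and satisfies
$\Delta_{\beta'}=\Delta_\beta\cap\beta'$.
\end{lemma}

\begin{lemma}\label{lem:U}
If \emph{split} has no winning strategy, then $(\mathrm{U})$ holds after forcing
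with the binary sequences of length less than $\omega_2$, ordered by extension.
\end{lemma}

\begin{proof}
The union of a chain of at most $\aleph_1$ conditions is a condition. So the
forcing adds no $\omega_1$-sequences of ordinals, and preserves $\omega_1$,
$\omega_2$ and stationary subsets of $\omega_1$. Let $\dot S$ name the set of
positions at which the generic sequence is $1$. Suppose that $p$ forces that
$\dot Y:\omega_2\to\{0,1\}$ and that $\dot C$ is club in $\omega_2$.

Fix a well-order of the conditions. We describe a strategy for \emph{split},
who builds conditions $p_\xi$ of lengths $\beta_\xi$, starting with $p_0=p$ and
taking unions at limits. In round $\xi$, \emph{split} appends $1$ to $p_\xi$ if
$\xi$ is accepted, and $0$ otherwise. Let $p_{\xi+1}$ be the first extension of
the result that decides $\dot Y(\beta_\xi)$ and forces $\dot C$ to meet
$[\beta_\xi,\beta_{\xi+1})$. If $\xi$ is accepted, \emph{split} puts it into $A$
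when the decided value is $0$, and into $B$ when it is $1$.

In some run, \emph{split} follows this strategy and loses. Then $A\cup B$ is
stationary, and some club $D\subseteq\omega_1$ misses one of $A$ and $B$. Let
$p^*=\bigcup_{\xi<\omega_1}p_\xi$, and let $\alpha$ be its length. The map
$\xi\mapsto\beta_\xi$ is increasing, continuous and cofinal in $\alpha$. Hence
$p^*$ forces that $\alpha\in\dot C$, that $\dot S$ reflects at $\alpha$, and
that $\dot Y$ is constant on $\dot S\cap\{\beta_\xi\mid\xi\in D\}$. By density,
the generic set is unsplittable. \qed
\end{proof}

Larson and Shelah also show that \emph{split} wins their game in $L$. To refute
$(\mathrm{U})$ we need more, namely a single colouring that works at all
uncountable cofinalities. We first obtain one with $\omega$ colours. The
argument combines global square with the least-counterexample method of Jensen's
proof of $\diamondsuit$.

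\begin{lemma}\label{lem:colour}
Assume $V=L$. For every ordinal $\kappa$ and every $S\subseteq\kappa$, there is
a $g:\kappa\to\omega$ that is unbounded on $S\cap D$ whenever $S$ reflects at
$\alpha<\kappa$ and $D$ is club in $\alpha$.
\end{lemma}

\begin{proof}
For a singular limit ordinal $\beta$, let $e_\beta$ be the increasing
enumeration of $\Delta_\beta$. For any limit ordinal $\beta$, put
$\beta_0=\beta$, and let $\beta_{i+1}$ be the order type of $\Delta_{\beta_i}$
as long as $\beta_i$ is singular. This sequence decreases, so it stops at some
$\beta_{k(\beta)}=\cf(\beta)$. For $i\leq k(\beta)$, let
$\pi^i_\beta=e_{\beta_0}\circ\dots\circ e_{\beta_{i-1}}:\beta_i\to\beta$, where
$\pi^0_\beta$ is the identity. These maps are increasing, continuous and
cofinal. They cohere as follows.

\smallskip\noindent
$(\dagger)$ \emph{If $\gamma<\beta_i$ is a limit and
$\beta'=\pi^i_\beta(\gamma)$, then $i\leq k(\beta')$ and
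$\pi^i_{\beta'}=\pi^i_\beta\rs\gamma$.}
\smallskip

This is clear for $i=0$. For $i>0$, let $\gamma'=\pi^{i-1}_{\beta_1}(\gamma)$.
Then $\gamma'$ is a limit and $\beta'=e_\beta(\gamma')$ is a limit point of
$\Delta_\beta$. By lemma \ref{lem:square}, $\beta'$ is singular and
$e_{\beta'}=e_\beta\rs\gamma'$. By induction,
$\pi^{i-1}_{\gamma'}=\pi^{i-1}_{\beta_1}\rs\gamma$, and composing the two maps
gives $(\dagger)$.

For a limit $\gamma$ and $h:\gamma\to\omega$, a \emph{bound} for $h$ is a pair
$(D,n)$ such that $D$ is club in $\gamma$ and $h\leq n$ on $D$. Let $b(h)$ be
the second component of the $<_L$-least bound for $h$, or $0$ if there is no
bound. Define $g$ by recursion:
\[
g(\beta)=
\begin{cases}
1+\max_{i\leq k(\beta)}b(g\circ\pi^i_\beta)
 &\text{if $\beta\in S$ is a limit ordinal,}\\
0&\text{otherwise.}
\end{cases}
\]

Suppose that $S$ reflects at $\alpha$ and that $g$ is bounded on $S\cap D$, for
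a club $D\subseteq\alpha$. Then $g$ is bounded on $D$. Put
$\lambda=\cf(\alpha)$, $k=k(\alpha)$, $\pi=\pi^k_\alpha$ and $h=g\circ\pi$. The
map $h:\lambda\to\omega$ is bounded on the club $\pi^{-1}[D]$, so it has a
$<_L$-least bound $(D^*,n)$.

For club many $\gamma<\lambda$, there is an elementary submodel
$N\prec L_{\lambda^+}$ with $h,D^*\in N$ and $N\cap\lambda=\gamma$. By
condensation, $N$ collapses to a level of $L$, and the collapse sends $h$ to
$h\rs\gamma$ and $D^*$ to $D^*\cap\gamma$. That level is an initial segment of
$<_L$, and being a bound is absolute. Therefore $(D^*\cap\gamma,n)$ is the least
bound for $h\rs\gamma$, and $b(h\rs\gamma)=n$.

Since $\pi^{-1}[S]$ is stationary in $\lambda$, we can choose such a limit
$\gamma\in D^*$ with $\beta:=\pi(\gamma)\in S$. By $(\dagger)$,
$g\circ\pi^k_\beta=h\rs\gamma$. Hence $h(\gamma)=g(\beta)>n$, which contradicts
$\gamma\in D^*$. \qed
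\end{proof}

\begin{lemma}\label{lem:notU}
If $x\in2^\omega$ is a Cohen real over $L$, then $(\mathrm{U})$ fails in $L[x]$.
\end{lemma}

\begin{proof}
Let $S\subseteq\kappa$ be in $L[x]$, with name $\dot S$. For $p\in2^{<\omega}$,
let $S_p$ be the set of $\beta$ such that $p$ forces $\beta\in\dot S$ and no
proper initial segment of $p$ does. Then $S$ is the disjoint union of the sets
$S_p$ with $p\subset x$. In $L$, choose a map $g_p$ for each $S_p$ by lemma
\ref{lem:colour}. Put $Y(\beta)=x(g_p(\beta))$ for $\beta\in S_p$ with
$p\subset x$, and $Y(\beta)=0$ outside $S$.

Suppose that, in $L[x]$, $S$ reflects at $\alpha<\kappa$ and $D$ is club in
$\alpha$. As $\cf(\alpha)>\omega$, some $S_p$ with $p\subset x$ reflects at
$\alpha$, and it does so in $L$ too. The set $D$ is a countable union of sets in
$L$. One of them is unbounded in $\alpha$, and its closure in $\alpha$ is a club
$D'\subseteq D$ that belongs to $L$. Thus $g_p[S_p\cap D']$ is an infinite
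subset of $\omega$ in $L$. By genericity, $x$ takes both values on it, so $Y$ is
not constant on $S\cap D$. Hence $S$ is not unsplittable. \qed
\end{proof}

\begin{theorem}[Independence]\label{thm:ind}
Assume that $\zfc$ is consistent. (i) $\zfc$ neither proves nor refutes that
$\neg\nu$ is valid on full clocked frames. (ii) No calculus with an
arithmetically defined set of theorems can be proved in $\zfc$ to be sound and
complete for $\tstit$ with $\since$ on these frames.
\end{theorem}

\begin{proof}
\textbf{(i)} Start from $\zfc+V=L$. By lemmas \ref{lem:LS} and \ref{lem:U},
$(\mathrm{U})$ holds in one forcing extension. By lemma \ref{lem:notU}, it fails
in another. Now apply theorem \ref{thm:since}. \textbf{(ii)} The two extensions
satisfy the same arithmetical sentences. They therefore agree on whether
$\neg\nu$ is a theorem of the calculus, while they disagree on whether it is
valid. \qed
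\end{proof}

\section{Conclusion}

Full clocked frames suffice for $\ldm$, with a single countable clock. For the
temporal language, the same class requires clocks of every size $\aleph_k$ and
has a consequence relation beyond second-order arithmetic. With `since', its
set of validities depends on the surrounding set theory. Theorem
\ref{thm:arith} uses infinite sets of formulae and theorem \ref{thm:ind} uses
$\since$, so we have not settled whether validity of single
$\mathcal{L}_{\tstit}$ formulae on these frames is decidable. We also leave open
whether some satisfiable $\mathcal{L}_{\tstit}$ formula requires a clock of size
at least $\aleph_\omega$.

\begin{thebibliography}{99}

\bibitem{BPX} Belnap, N., Perloff, M., Xu, M.: Facing the Future: Agents and
Choices in Our Indeterminist World. Oxford University Press (2001)

\bibitem{BL} van Berkel, K., Lyon, T.: Cut-free calculi and relational semantics
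for temporal STIT logics. In: JELIA 2019. Springer (2019), arXiv:1904.09899

\bibitem{BLapp} van Berkel, K., Lyon, T.: Appendix for: Cut-free calculi and
relational semantics for temporal STIT logics. arXiv:1902.06632 (2019)

\bibitem{Bla} Blass, A.: Infinitary combinatorics and modal logic. J. Symb. Log.
\textbf{55}, 761--778 (1990)

\bibitem{Dev} Devlin, K.J.: Constructibility. Springer (1984)

\bibitem{DZ94} Di Maio, M.C., Zanardo, A.: Synchronized histories in
Prior--Thomason representation of branching time. In: ICTL 1994, pp. 265--282.
Springer (1994)

\bibitem{DZ98} Di Maio, M.C., Zanardo, A.: A Gabbay-rule free axiomatization of
$T\times W$ validity. J. Philos. Log. \textbf{27}, 435--487 (1998)

\bibitem{Gab} Gabbay, D.M.: An irreflexivity lemma with applications to
axiomatizations of conditions on tense frames. In: Aspects of Philosophical
Logic, pp. 67--89. Reidel (1981)

\bibitem{GMS} Gurevich, Y., Magidor, M., Shelah, S.: The monadic theory of
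$\omega_2$. J. Symb. Log. \textbf{48}, 387--398 (1983)

\bibitem{GS} Gurevich, Y., Shelah, S.: The decision problem for branching time
logic. J. Symb. Log. \textbf{50}, 668--681 (1985)

\bibitem{Jec} Jech, T.: Set Theory, 3rd edn. Springer (2003)

\bibitem{Jen} Jensen, R.B.: The fine structure of the constructible hierarchy.
Ann. Math. Log. \textbf{4}, 229--308 (1972)

\bibitem{Kam} Kamp, H.: Tense Logic and the Theory of Linear Order. Ph.D.
thesis, University of California, Los Angeles (1968)

\bibitem{Kut} von Kutschera, F.: $T\times W$ completeness. J. Philos. Log.
\textbf{26}, 241--250 (1997)

\bibitem{LS} Larson, P.B., Shelah, S.: The stationary set splitting game. Math.
Log. Q. \textbf{54}, 187--193 (2008), arXiv:1003.2425

\bibitem{LR} Levine, M., Rinot, A.: Partitioning a reflecting stationary set.
Proc. Amer. Math. Soc. \textbf{148} (2020), arXiv:1907.08581

\bibitem{LiS} Lifsches, S., Shelah, S.: The monadic theory of $(\omega_2,<)$ may
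be complicated. Arch. Math. Log. \textbf{31}, 207--213 (1992)

\bibitem{Lor} Lorini, E.: Temporal STIT logic and its application to normative
reasoning. J. Appl. Non-Class. Log. \textbf{23}, 372--399 (2013)

\bibitem{She} Shelah, S.: The monadic theory of order. Ann. Math. \textbf{102},
379--419 (1975)

\bibitem{Tho} Thomason, R.H.: Combinations of tense and modality. In: Handbook
of Philosophical Logic, vol.~2, pp. 135--165. Reidel (1984)

\end{thebibliography}

\end{document}
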